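# Unlimited Sampling of Sparse Signals Beyond Sparse Folding

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of an $s$-sparse vector from noisy modulo measurements, at most $q$ of which are folded. A recent guarantee requires an integer augmented restricted isometry constant $\delta_{2s,2q}<1/\sqrt3$, which is impossible once half of the measurements fold. We give a polynomial-time decoder with a weaker hypothesis and a smaller error. Our hypothesis holds for Gaussian matrices with $\mathcal O(s\log(en/s))$ rows at any fixed dynamic range, even when almost every measurement folds. It also holds if $\delta_{2s,2q}<1/\sqrt2$, or if $\delta_{ts,2q}\le\sqrt{2\sqrt2-2}-\mathcal O(1/t)$. The limit $\sqrt{2\sqrt2-2}\approx0.910$ is optimal for polynomial-time decoders under an average-case hardness assumption. For weak independent noise, our error bound has the order of the minimax error without folding.**

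***Index Terms*—Modulo compressed sensing, restricted isometry property, self-reset ADC, computational threshold**

## I. Introduction

A self-reset analog-to-digital converter avoids saturation by recording its input modulo a fixed range [2]. When it is used for compressed sensing, the decoder must find both a sparse signal and an integer vector of folds.

Earlier work treats two folding periods [3], identifiability and mixed integer decoding [4], and specially designed multiscale measurements [5]. Folds can also be regarded as sparse corruptions. The restricted isometry thresholds obtained for that model in [6], [7] are below $0.6$, and $\ell_1$ regression tolerates a corrupted fraction of about $0.239$ for Gaussian matrices [8]. Methods for general nonlinear measurements [9], [10] have error bounds that do not vanish with the noise.

The closest result is Theorem 1 of Joseph [1]. It states that iterative hard thresholding reaches a squared error proportional to the noise energy when $\delta_{2s,2q}<1/\sqrt3$. Lemma 1 below shows that this restricted isometry property (RIP) makes no use of the integrality of the folds and cannot hold when $2q$ reaches the number of measurements. Our contributions are as follows.

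- *A weaker condition:* We introduce the balanced RIP and prove that it suffices for polynomial-time recovery. It covers the matrices of [1], and it holds for random matrices without any bound on the number of folds.
- *A smaller error:* Noise below a constant amplitude affects the decoder only through its correlation with the columns of the matrix. For weak independent noise of variance $\sigma^2$ in $m$ measurements, the bound falls from order $\sigma^2m$ to order $\sigma^2s\log(en/s)$.
- *Sharp thresholds:* As $t\to\infty$, the admissible values of $\delta_{ts,q}$ and $\delta_{ts,2q}$ approach $1/\sqrt2$ and $\sqrt{2\sqrt2-2}$. The first limit is optimal for all decoders. The second is conditionally optimal for efficient decoders.

Several ideas are borrowed. The correction of an estimate on its own level sets follows regularity and calibration arguments [13], [14]. The role of a vanishing conditional mean as a computational obstacle is known for single-index models [15]. We use the sparse representation of Cai and Zhang [11]. The constant $2\sqrt2-2$ and its extremal vector come from the analysis of $\ell_1$ minimization by Davies and Gribonval [12].

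## II. Noisy Modulo Compressed Sensing

Let $A\in\mathbb R^{m\times n}$ and $\mathcal M(t)=t-\lfloor t+1/2\rfloor$. We observe

$$y=\mathcal M(Ax+w)=Ax+w-v,\qquad \|x\|_0\le s,\quad v\in\mathcal Z_q, \tag{1}$$

where $\mathcal Z_q$ is the set of $q$-sparse vectors in $\mathbb Z^m$. The choice $q=m$ leaves the folds unrestricted. The signal belongs to a known set

$$\mathcal X=\{x:\|x\|\le R_2,\ \|x\|_\infty\le R_\infty\},$$

where either radius may be infinite.

We write $\|z\|_{(k)}$ for the Euclidean norm of the $k$ entries of $z$ of largest magnitude. The operator $\mathcal P_s$ keeps the $s$ largest entries. The operator $\mathcal Q_q$ keeps and rounds the $q$ largest entries, which gives a nearest point of $\mathcal Z_q$. The *residual* of $x'$ is $\|y-Ax'+\mathcal Q_q(Ax'-y)\|$.

The decoder uses the constant $c$ of Definition 1 below, the constants

$$\varepsilon=c^6/800,\qquad \theta=\varepsilon^2/10^4,\qquad \kappa=\theta^2, \tag{2}$$

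and a sufficiently small $\eta=\eta(c)\le\varepsilon$. It starts from $x^{(0)}=0$. In round $r$, it sets $\rho=\rho_r=2^{1-r}\sqrt m/c$ and $E=2\rho/c$, and proceeds as follows.

1. For each integer $|j|\le3/\eta$, form the set
$$\mathcal K=\{x'\in\mathcal X:\|x'\|_1\le\|x^{(r)}\|_1+j\eta\sqrt s\,\rho\}.$$
If it is nonempty, let $\Pi(z)$ minimize $\|Ax'-z\|$ over $x'\in\mathcal K$.
2. For each such set, grow a tree of depth $\lceil1/\theta\rceil$ from the root $\Pi(Ax^{(r)})$. The children of a node $x'$ are
$$\Pi(Ax'+g),\qquad g\in\mathcal L(Ax'-y,E), \tag{3}$$
where $\mathcal L$ is the list of corrections constructed in Lemma 3 of the appendix.
3. Apply $\mathcal P_s$ to all nodes, and let $x^{(r+1)}$ be the result with the least residual.

The output $\hat x$ is the iterate with the least residual, and $\hat v=\mathcal Q_q(A\hat x-y)$. The noise level is not needed.

The size of $\mathcal L$ depends only on $c$. For fixed $c$, a round therefore solves a constant number of convex least squares problems. This constant is very large, so we claim polynomial complexity but not the practical speed of [1].

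## III. Theoretical Guarantees

Two signals give the same measurements when their difference $h$ makes $Ah$ an integer vector. For efficient decoding, we exclude one more kind of vector.

Given a partition of $\{1,\dots,m\}$, let $P$ replace each entry of a vector by the average over its cell. We call $v-Pv$, with $v\in\mathcal Z_q$, a *balanced vector*. Let $\mathcal B_q$ be the set of these vectors over all partitions. Within each cell, the entries of a balanced vector are congruent modulo one and sum to zero.

Let $\mathcal C_k$ be the cone of vectors whose $k$ largest entries carry at least half of the $\ell_1$ norm. It contains every $2k$-sparse vector.

**Definition 1** (Balanced RIP). *The matrix $A$ has the balanced RIP of order $(s,q)$ on $\mathcal X$, with constant $c\in(0,1]$, if*

$$\|Ah\|\le\|h\|/c\qquad\text{and}\qquad\|Ah-b\|\ge c\|h\|$$

*for all $h\in\mathcal C_s$ in the first inequality, and for all $h\in\mathcal C_s\cap2\mathcal X$ and $b\in\mathcal Z_{2q}\cup\mathcal B_q$ in the second.*

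**Theorem 1.** *Suppose that $A$ has the balanced RIP of order $(s,q)$ on $\mathcal X$ with constant $c$. For every $x\in\mathcal X$ and $w$ satisfying (1), and every $\gamma>0$, the output after $\mathcal O(\log(2+m/\gamma))$ rounds satisfies*

$$\|x-\hat x\|^2+\|v-\hat v\|^2\le C\Big(\|A^\top w\|_{(2s)}^2+\sum_{i=1}^m(|w_i|-\kappa)_+^2\Big)+\gamma. \tag{4}$$

*The constant $C$ and the implied constant depend only on $c$.*

*Proof.* The proof is given in the appendix. □

The expression in parentheses is at most $(1+c^{-2})\|w\|^2$, so (4) contains the error bound of [1] up to its constant.

Now let the entries of $w$ be independent, centered and sub-Gaussian with parameter $\sigma$. A union bound over nets of the $2s$-sparse unit vectors, together with integration of the tails, bounds the expectation of that expression by

$$C\sigma^2\big(s\log(en/s)+me^{-\kappa^2/(2\sigma^2)}\big).$$

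The second term is absent if $|w_i|\le\kappa$, and it is dominated by the first if $2\sigma^2\log(m/s)\le\kappa^2$. What remains is the minimax rate of linear compressed sensing [16], with no dependence on $q$.

We next compare the hypotheses. The constant $\delta_{k,l}$ of [1] is the least $\delta$ such that

$$\big|\|Ax+v\|^2-\|x\|^2-\|v\|^2\big|\le\delta(\|x\|^2+\|v\|^2) \tag{5}$$

for all $k$-sparse $x$ and all $v\in\mathcal Z_l$.

**Lemma 1.** *Let $\delta>0$. Condition (5) is unchanged if $v$ ranges over all real $l$-sparse vectors. It is equivalent to*

$$\big|\|Ax\|^2-\|x\|^2\big|+\delta^{-1}\|Ax\|_{(l)}^2\le\delta\|x\|^2\quad\text{for all $k$-sparse }x. \tag{6}$$

*In particular, $\delta_{k,l}\ge1$ when $k\ge1$ and $l\ge m$.*

*Proof.* Scaling extends (5) to rational $v$, and continuity extends it to real $v$. The maximum of $\pm2\langle Ax,v\rangle-\delta\|v\|^2$ over such $v$ is $\|Ax\|_{(l)}^2/\delta$, which gives (6). If $l\ge m$ and $\delta<1$, the left side of (6) is at least $\|x\|^2$. □

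**Lemma 2.** *We have $\mathcal B_q\subseteq\mathcal C_q$. Moreover, every $h\in\mathcal C_k$ has the following properties.*

*(i) For each integer $t\ge2$, we can write $h=a+\mathbb Eu$. Here $a$ is a restriction of $h$, the random vector $u$ vanishes on the support of $a$, the sum $a+u$ is $tk$-sparse, and $\|u\|^2\le\|a\|^2/(t-1)$.*

*(ii) $\|h\|_{(k)}^2\ge\|h\|^2/2$ and $\|h\|_{(2k)}^2\ge(2\sqrt2-2)\|h\|^2$.*

*Proof.* Let $b=v-Pv$. In each cell, the entries of $b$ outside $\operatorname{supp}v$ are equal, and all entries sum to zero. Hence $\operatorname{supp}v$ carries at least half of $\|b\|_1$.

Parts (i) and (ii) follow [11], [12]. Scale $h\ne0$ so that its $k$ largest magnitudes sum to $k$. Then $\|h\|_{(k)}^2\ge k$.

For (i), let $a$ contain these $k$ entries and the $j$ other entries whose magnitude exceeds $\lambda=1/(t-1)$. The remainder lies in the polytope

$$\{u:\|u\|_\infty\le\lambda,\ \|u\|_1\le\lambda((t-1)k-j)\}$$

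on the remaining coordinates. Its vertices have at most $(t-1)k-j$ nonzero entries and squared norm at most $k/(t-1)$.

For (ii), the entries after the $k$ largest have magnitude at most $1$ and $\ell_1$ norm at most $k$. This gives the first bound. Let $\lambda\le1$ now be the $2k$th largest magnitude. Then $\|h\|_{(2k)}^2\ge k(1+\lambda^2)$, while the remaining energy is at most $k\lambda(1-\lambda)$. The second bound follows from $\lambda(1-\lambda)/(1+\lambda^2)\le(\sqrt2-1)/2$. □

**Corollary 1.** *Let $\delta>0$. Theorem 1 applies with $\mathcal X=\mathbb R^n$, and with $c$ depending only on $\delta$ and $t$, in each of the following cases.*

*(a) $\delta_{2s,2q}\le\delta<1/\sqrt2$.*

*(b) $\delta_{ts,l}\le\delta$, where $t\ge2$ is an integer, $(l,\tau)$ is either $(q,1/2)$ or $(2q,2\sqrt2-2)$, and*

$$\max\{\delta,\delta^2/\tau\}+(1+\delta)/t<1. \tag{7}$$

*Proof.* Take $h\in\mathcal C_s$ and $b\in\mathcal Z_{2q}\cup\mathcal B_q\subseteq\mathcal C_q$. Write $h=a+\mathbb Eu$ as in Lemma 2, with $t=2$ in case (a). Then

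$$\|Ah\|^2\le(1+\delta)\,\mathbb E\|a+u\|^2\le4\|h\|^2.$$

In case (a), also write $b=a'+\mathbb Eu'$. Put $\Phi=[A,\,-I]$, $\bar a=(a,a')$ and $\bar u=(u,u')$. Lemma 1 gives

$$\langle\Phi\bar a,\Phi(\bar a+\bar u)\rangle\ge\|\bar a\|^2-\delta\|\bar a\|\,\|\bar a+\bar u\|\ge(1-\sqrt2\delta)\|\bar a\|^2.$$

Take expectations and use $\|\Phi\bar a\|\le\sqrt2\|\bar a\|$ and $\|h\|\le\sqrt2\|\bar a\|$. We obtain $\|Ah-b\|\ge(1-\sqrt2\delta)\|h\|/2$.

In case (b), scale $h$ and $b$ within their cones so that $\mathbb E\|a+u\|^2=1$. Then $\|h\|\le1$ and $\mathbb E\|u\|^2\le1/t$. Put

$$X=\|Ah\|^2,\qquad T=\|Ah\|_{(l)}^2,\qquad V=\mathbb E\|A(u-\mathbb Eu)\|^2,\qquad \Delta=\|Ah-b\|.$$

We have $X\le2$ and $V\le(1+\delta)/t$. Averaging (6) over $a+u$ gives

$$|X+V-1|+T/\delta\le\delta,$$

so $T\le\delta^2$. Lemma 2(ii) applied to $b$ gives $\sqrt T\ge\sqrt{\tau X}-2\Delta$, and hence $\tau X\le T+6\Delta$. Therefore

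$$1-\delta-V\le X-T/\delta\le(\delta^2/\tau-\delta)_++12\Delta.$$

By (7), $\Delta$ is bounded below by a positive constant. □

Case (a) includes the hypothesis of [1]. For $q=0$ it reduces to the threshold of [11]. Case (b) admits every $\delta<\sqrt\tau$ once $t$ is a large enough constant.

The next result concerns a regime that the integer augmented RIP cannot reach.

**Corollary 2.** *Let the entries of $\sqrt mA$ be independent copies of a symmetric sub-Gaussian variable of variance one. There are $C,c_0>0$, depending only on its law, with the following property. If $R\ge1$ and*

$$m\ge e^{CR^2}s\log(en/s),$$

*then, with probability at least $1-4\exp(-e^{-CR^2}m)$, Theorem 1 applies with $q=m$, $c=e^{-CR^2}$ and*

$$\mathcal X=\{x:\|x\|\le R\sqrt m,\ \|x\|_\infty\le c_0\sqrt m\}.$$

*For Gaussian entries, one can take $c_0=\infty$.*

*Proof.* The function $F(z)=\sum_iz_i\sin(2\pi z_i)$ vanishes on integer vectors and on balanced vectors. It also satisfies

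$$|F(z)-F(z')|\le2\pi(\|z\|+\|z'\|)\|z-z'\|. \tag{8}$$

Let $\varphi$ be the characteristic function of the entries of $\sqrt mA$. Choose $c_0$ so that

$$\varphi(\omega)\ge e^{-\omega^2}\quad\text{and}\quad-\omega\varphi'(\omega)\ge\omega^2\varphi(\omega)/2\qquad\text{for }|\omega|\le4\pi c_0.$$

For Gaussian entries these inequalities hold everywhere. For $h\in2\mathcal X$, put $\omega_j=2\pi h_j/\sqrt m$ and $\mu=e^{-16\pi^2R^2}$. Then

$$\mathbb EF(Ah)=-\frac m{2\pi}\frac{d}{dr}\prod_j\varphi(r\omega_j)\Big|_{r=1}\ge3\mu\|h\|^2.$$

The summands of $F(Ah)$ are independent and bounded in magnitude by $2\pi(Ah)_i^2$. By Bernstein's inequality, $F(Ah)\ge2\mu\|h\|^2$ except with probability $2e^{-c'\mu^2m}$.

Let $t=\lceil(512/\mu)^2\rceil$. We use the following standard fact [17, Ch. 9]. If $\sqrt mA$ has independent isotropic sub-Gaussian rows and $m\ge C'\delta^{-2}k\log(en/k)$, its ordinary restricted isometry constant of order $k\le n$ is at most $\delta$, except with probability $2e^{-c'\delta^2m}$. We may thus assume that $\|h\|/2\le\|Ah\|\le2\|h\|$ for all $ts$-sparse $h$.

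On each support of size at most $ts$, the set $\{h\in2\mathcal X:\|h\|\ge1/8\}$ has a net of relative accuracy $\mu/200$ with at most $(C'/\mu)^{ts}\log_2(32R\sqrt m)$ points. For large $C$, a union bound and (8) give $F(Ah)\ge\mu\|h\|^2$ on all these sets. For $ts$-sparse $h$ with $\|h\|<1/8$, we have $\|Ah\|_\infty\le1/4$, so $F(Ah)\ge4\|Ah\|^2\ge\|h\|^2$.

Since $F(b)=0$, inequality (8) now gives $\|Ah-b\|\ge\mu\|h\|/32$ for every $ts$-sparse $h\in2\mathcal X$ and every integer or balanced $b$.

Finally, split $h\in\mathcal C_s$ into blocks $h_0,h_1,\dots$ of $ts$ entries in order of decreasing magnitude. Then $\|h_0\|\ge\|h\|/2$ and

$$\sum_{j\ge1}\|h_j\|\le\|h\|_1/\sqrt{ts}\le2\|h\|/\sqrt t.$$

Hence $\|Ah\|\le3\|h\|$. If also $h\in2\mathcal X$, then $\|Ah-b\|\ge\mu\|h\|/128$. □

For Gaussian $A$ and $\|x\|=R\sqrt m$, each noiseless measurement folds with probability at least $1-0.4/R$. Corollary 2 therefore covers any fixed folded fraction below one, uniformly over signals and noise.

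## IV. Limits of Recovery

We now show that the two limiting constants in Corollary 1(b) cannot be raised. The second requires a hardness assumption.

**Assumption 1.** *Fix $\sigma\in(0,1)$ and a finitely supported random pair $(Y,Z)$ with $\mathbb E[Z\mid Y]=0$. Let $n=s^3$ and $m=\lceil s^{3/2}\rceil$. Let $u\in\mathbb R^n$ be uniformly random with $s$ nonzero entries, each equal to $\pm1/\sqrt s$. Suppose that we observe $m$ independent pairs $(Y_i,a_i)$, where*

$$a_i=(Z_i+\sigma\xi_i)u+(I-uu^\top)g_i$$

*and $\xi_i,g_i$ are independent standard Gaussians. Then no polynomial-time algorithm finds $\hat u$ with $\|\hat u-u\|\le1/2$ with probability tending to one.*

This is an instance of the conjectured gap between $s$ and $s^2$ samples in sparse problems where first moments carry no information. Evidence for such gaps appears in [18], [19]. We do not prove the assumption, and only part (b) below uses it.

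**Theorem 2.** *Fix an integer $t\ge2$.*

*(a) For all $s,q\ge1$, there is a matrix with $\delta_{ts,q}\le1/\sqrt2$ for which two different signals satisfy (1) with the same $y$ and with $w=0$.*

*(b) Under Assumption 1, for any constants $\delta>\sqrt{2\sqrt2-2}$ and $C$, no polynomial-time decoder guarantees $\|x-\hat x\|^2\le C\epsilon+1$ on all instances of (1) with $\delta_{ts,2q}\le\delta$ and $\|w\|^2\le\epsilon$.*

*Proof.* For (a), let $a\in\mathbb R^{2q}$ have $q$ entries of each value $\pm1/\sqrt{2q}$, and take $A=I_n\otimes a$. Then $\|Ax\|=\|x\|$ and $\|Ax\|_{(q)}^2\le\|x\|^2/2$, so (6) holds with $\delta=1/\sqrt2$. The signals $\pm\sqrt{q/2}\,e_1$ each cause $q$ folds and give the same measurements.

For (b), put $p=1-1/\sqrt2$ and fix a small $\alpha>0$. Let $H$ equal $1-p$, $-p$ and $0$ with probabilities $\alpha p$, $\alpha(1-p)$ and $1-\alpha$. Set

$$\beta^2=\mathbb EH^2=\alpha p(1-p),\qquad Z=H/\beta,\qquad Y=\mathcal M(H).$$

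Both nonzero values of $H$ give $Y=-p$, so $\mathbb E[Z\mid Y]=0$.

Given the samples of Assumption 1, let $A$ have rows $a_i^\top/\sqrt m$ and let $y=(Y_i)$. Then (1) holds with $x=\beta\sqrt m\,u$ and $w=-\beta\sigma\xi$. All the following statements hold with probability tending to one.

There are at most $q=\lceil\alpha pm+m^{2/3}\rceil$ folds, and $\|w\|^2\le\epsilon:=2\sigma^2\|x\|^2$. By the law of large numbers,

$$\frac1m\|(Z_i)\|_{(2q)}^2=\frac{(1-p)^2+p^2}{1-p}+o(1)=2\sqrt2-2+o(1).$$

The vectors $a_i$ are sub-Gaussian with covariance $I+\sigma^2uu^\top$. The square root of this covariance maps $ts$-sparse vectors to $(t+1)s$-sparse vectors. The fact quoted from [17] therefore gives $|\|Ah\|^2-1|\le\sigma^2+o(1)$ for all $ts$-sparse unit vectors $h$.

A $k\times l$ standard Gaussian matrix has norm above $\sqrt k+\sqrt l+r$ with probability at most $e^{-r^2/2}$. Apply this bound to all $2q\times(t+1)s$ submatrices of the matrix with rows $g_i^\top$. A union bound gives, for the same vectors $h$,

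$$\|Ah\|_{(2q)}\le\sqrt{2\sqrt2-2}+\sigma+C'\sqrt{\alpha\log(e/\alpha)}+o(1).$$

For small $\alpha$ and $\sigma$, Lemma 1 yields $\delta_{ts,2q}\le\delta$. The decoder would then give

$$\|\hat x/(\beta\sqrt m)-u\|^2\le2C\sigma^2+o(1).$$

This contradicts Assumption 1 when $\sigma$ is small. □

Exhaustive minimization of the residual is stable for every fixed $\delta_{2s,2q}<1$. The obstacle in part (b) is therefore computational. It arises because $Ax$ is close to a balanced vector.

## V. Conclusion

The balanced RIP replaces the requirement that few measurements fold by a condition that uses the integer structure of the folds. It gives polynomial-time recovery at any fixed dynamic range for Gaussian matrices, a smaller noise term, and sharp limiting isometry thresholds, one of them conditional. We have not determined the best constant at the exact order $(2s,2q)$. Reducing the number of branches to a practical size also remains open.

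## Appendix

The following lemma says that an estimate of the folds can be improved unless its error is nearly balanced.

**Lemma 3.** *Let $\varepsilon,\theta,\kappa$ be as in (2). From $u\in\mathbb R^m$ and $E>0$, one can compute in polynomial time a list $\mathcal L(u,E)$, of size bounded in terms of $\varepsilon$, with the following property. Suppose that*

$$u=v-e-w',\qquad v\in\mathcal Z_q,\quad\|e\|\le E,\quad\|w'\|_\infty\le\kappa.$$

*Then either $\|e-b\|\le\varepsilon E$ for some $b\in\mathcal B_q$, or there are $g\in\mathcal L(u,E)$ and $\alpha\in\{0,1\}$ such that*

$$\|e-(g-\alpha w')\|^2\le\|e\|^2-\theta E^2. \tag{9}$$

*Proof.* Write $u=k+f$ with $k\in\mathbb Z^m$ and $\|f\|_\infty\le1/2$, and put $d=v-k$. Then $e=d-f-w'$. Since $d$ is integral,

$$|d_i|\le3|e_i|,\qquad\|d\|_1\le\|d\|^2\le9E^2.$$

Let $J=\{i:|f_i|\le\theta\}$. Outside $J$ we have $|e_i|\ge|f_i|-\kappa\ge\theta/2$. Hence $|J^c|\le4E^2/\theta^2$ and $\|w'_{J^c}\|\le2\theta E$.

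*Small fractional parts.* Include $g=-f_J$ in the list, and put $p=(f+w')_J$. Then $\|p\|_\infty\le2\theta$, and $e-(g-w')$ equals $d$ on $J$ and $e+w'$ on $J^c$. Consequently,

$$\|e\|^2-\|e-(g-w')\|^2\ge\|p\|^2-2\langle d,p\rangle-8\theta E^2\ge\|p\|^2-44\theta E^2.$$

Thus (9) holds if $\|p\|\ge\varepsilon E/8$.

*Small integer parts.* Let $\lambda=E/\sqrt q$, with $\lambda=\infty$ if $q=0$. Call $i$ *small* if $|k_i|\le\theta\lambda$. Let $p'$ be the restriction of $k$ to the small indices, and include $g=-p'/3$ in the list.

The part of $p'$ on $\operatorname{supp}v$ has norm at most $\theta E$. Outside $\operatorname{supp}v$, we have $-k_ie_i\ge k_i^2/3$. Hence $-\langle p',e\rangle\ge\|p'\|^2/3-2\theta E^2$, and

$$\|e\|^2-\|e-g\|^2\ge\|p'\|^2/9-2\theta E^2.$$

Thus (9) holds if $\|p'\|\ge\varepsilon E/8$. From now on, assume that $\|p\|$ and $\|p'\|$ are both below $\varepsilon E/8$.

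*A partition with few cells.* Let $\tilde f_i=0$ on $J$. Elsewhere let $\tilde f_i$ be a multiple of $\theta^2$ nearest to $f_i$. Then

$$\|f+w'-\tilde f\|\le\|p\|+4\theta E. \tag{10}$$

For a cutoff $K\in\{\theta^{-1},\theta^{-2}\}$, call $i$ *large* if $|k_i|>K\lambda$. Set $\tilde k_i=0$ at small and large indices. At the other indices, set

$$\tilde k_i=\operatorname{sign}(k_i)\lceil(1+\theta)^j\rceil,\qquad\text{where }(1+\theta)^j\le|k_i|<(1+\theta)^{j+1}.$$

There we have $|\tilde k_i|\le|k_i|$ and $|k_i-\tilde k_i|\le\theta|k_i|$.

Partition the indices by the value of $(\tilde k_i,\tilde f_i)$, and let $P$ be the corresponding averaging operator. The number of cells is bounded in terms of $\varepsilon$. For each of the two cutoffs, add to the list the vectors $\varepsilon E\psi/4$, where $\psi$ runs through a $1/2$-net of the unit sphere in the range of $P$. This completes the list.

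*A nearby sparse integer vector.* For the analysis, take $K=\theta^{-1}$ if at least $q/2$ indices of $\operatorname{supp}v$ have $|k_i|>\lambda/\theta$. Otherwise take $K=\theta^{-2}$. Define $\tilde v_i=d_i+\tilde k_i$ if $v_i\ne0$ or $i$ is large, and $\tilde v_i=0$ otherwise. Since $k_i=-d_i$ outside $\operatorname{supp}v$,

$$\|\tilde v-\tilde k-d\|\le\|p'\|+3\theta E. \tag{11}$$

Let $B$ be the set of large indices outside $\operatorname{supp}v$. Since $\|d\|\le3E$, we have $|B|\le9q/K^2$. If $\|v\|_0+|B|\le q$, then $\tilde v\in\mathcal Z_q$. Otherwise we set $|B|$ entries of $\tilde v$ on $\operatorname{supp}v$ to zero, as follows.

- If $K=\theta^{-1}$, then $\tilde v=d$ on at least $q/2$ indices of $\operatorname{supp}v$. The $|B|$ smallest of these entries have energy at most $18\theta^2\cdot9E^2$.
- If $K=\theta^{-2}$, then at least $q/2-|B|\ge q/3$ indices of $\operatorname{supp}v$ have $|k_i|\le\lambda/\theta$. On them, $\tilde v$ has norm at most $3E+E/\theta\le2E/\theta$. The $|B|$ smallest of these entries have energy at most $27\theta^4\cdot4E^2/\theta^2$.

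In both cases, $\tilde v$ changes by at most $13\theta E$ and now belongs to $\mathcal Z_q$. By (10) and (11), the vector $\tilde e=\tilde v-\tilde k-\tilde f$ satisfies

$$\|\tilde e-e\|\le\varepsilon E/4+20\theta E\le\varepsilon E/2.$$

Both $\tilde k$ and $\tilde f$ are constant on cells. Hence $b=(I-P)\tilde e=\tilde v-P\tilde v$ is balanced, and

$$\|e-b\|\le\|Pe\|+\varepsilon E/2.$$

If $\|Pe\|\le\varepsilon E/2$, the first alternative holds. Otherwise some net vector has $\langle\psi,e\rangle\ge\varepsilon E/4$. Then $g=\varepsilon E\psi/4$ lowers $\|e\|^2$ by at least $\varepsilon^2E^2/16$, which gives (9). □

*Proof of Theorem 1.* Let $w'$ be $w$ clipped to $[-\kappa,\kappa]$, and put

$$w''=w-w',\qquad\nu=\|A^\top w\|_{(2s)}+\|w''\|.$$

Throughout, $C$ denotes constants that depend only on $c$ and not on $\eta$, except in the last paragraph, where $\eta=\eta(c)$ has been fixed.

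*Selection by the residual.* Let $\tilde x\in\mathcal X$ be $s$-sparse and let $\tilde v\in\mathcal Z_q$. Put $h=x-\tilde x$, $d=v-\tilde v$ and $\Delta=\|Ah-d\|$. Definition 1 gives $\|h\|\le\Delta/c$ and $\|d\|\le2\Delta/c^2$. Moreover,

$$|\langle w,Ah\rangle|\le\nu\|h\|,\qquad|\langle w,d\rangle|\le\kappa\|d\|^2+\nu\|d\|,$$

where the second bound uses the integrality of $d$. Since $\kappa\le c^4/16$,

$$\Big|\,\|y-A\tilde x+\tilde v\|^2-\|w\|^2-\Delta^2\Big|\le\Delta^2/2+6\nu\Delta/c^2.$$

Suppose that a list of $s$-sparse vectors in $\mathcal X$ contains $x_0$. Compare the pair of least residual with $(x_0,v)$. The last inequality gives $\Delta\le2\|x-x_0\|/c+12\nu/c^2$ for the selected pair. Therefore

$$\|x-\tilde x\|+\|v-\tilde v\|\le36c^{-4}(\|x-x_0\|+\nu). \tag{12}$$

*The feasible set in one round.* Suppose that $\|x-x^{(r)}\|\le\rho$ and $\nu\le\eta\rho$. We show that $\|x-x^{(r+1)}\|\le\rho/2$.

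The $\ell_1$ norms of $x$ and $x^{(r)}$ differ by at most $\sqrt{2s}\,\rho$. One of the sets $\mathcal K$ therefore has an $\ell_1$ radius between $\|x\|_1$ and $\|x\|_1+\eta\sqrt s\,\rho$. Fix this set, which contains $x$.

For $x'\in\mathcal K$, split $h=x-x'$ into its $s$ largest entries $h_0$ and the remainder $h_1$. The constraint on $\|x'\|_1$ implies

$$D:=(\|h_1\|_1-\|h_0\|_1)_+\le\eta\sqrt s\,\rho.$$

Put $h'=Dh_1/\|h_1\|_1$, with $h'=0$ if $D=0$. Then $h-h'\in\mathcal C_s\cap2\mathcal X$. Also $\|h'\|_1=D$ and $\|h'\|_\infty\le D/s$, so $h'$ is an average of $s$-sparse vectors of norm at most $\eta\rho$. Definition 1 now gives

$$c\|h\|\le\|Ah-b\|+2\eta\rho/c\qquad\text{for all }b\in\mathcal B_q. \tag{13}$$

For $2s$-sparse $z$, we have $|\langle w',Az\rangle|\le\nu\|z\|/c$. Apply this to the above representation of $h'$ and to the representation of $h-h'$ in Lemma 2(i) with $t=2$. Using (13) with $b=0$, we obtain

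$$|\langle w',Ah\rangle|\le C\eta\rho\,(\|Ah\|+\rho). \tag{14}$$

*Descent along the tree.* The vector $A\Pi(z)$ is the projection of $z$ onto the convex set $A\mathcal K$, which contains $Ax$. Hence the root satisfies $\|Ah\|\le\rho/c=E/2$.

Consider any node $x'$ with $\|Ah\|\le E/2$. We have

$$Ax'-y=v-e-w',\qquad e=Ah+w'',\qquad\|e\|\le E,$$

so Lemma 3 applies. Suppose that (9) holds, and let $h^+$ be the error of the corresponding child in (3). The projection inequality gives

$$\begin{aligned}\|Ah^+\|^2&\le\|Ah-g\|^2-\|Ah-Ah^+-g\|^2\\&\le\|Ah-(g-\alpha w')\|^2+2|\langle w',Ah^+\rangle|.\end{aligned}$$

By (9), (14) and $\|w''\|\le\eta\rho$,

$$\|Ah^+\|^2\le\|Ah\|^2-\theta E^2+C\eta\rho\,(\rho+\|Ah^+\|).$$

This first shows that $\|Ah^+\|\le C\rho$. For sufficiently small $\eta$, it then shows that

$$\|Ah^+\|^2\le\|Ah\|^2-\theta E^2/2.$$

Such a decrease can occur at most $1/(2\theta)$ times. Thus some node satisfies the first alternative of Lemma 3. At that node, (13) gives

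$$\|h\|\le(\varepsilon E+\eta\rho+2\eta\rho/c)/c\le5\varepsilon\rho/c^2.$$

Hard thresholding stays in $\mathcal X$ and at most doubles this error. By (12) and (2),

$$\|x-x^{(r+1)}\|\le36c^{-4}(10\varepsilon/c^2+\eta)\rho\le\rho/2.$$

It is enough to compute a feasible point whose image lies within $\eta\rho$ of each projection, since this only adds terms of order $\eta\rho^2$ to the squared errors.

*Completion.* Definition 1 gives

$$c\|x\|\le\|Ax-v\|=\|y-w\|\le\sqrt m+\nu.$$

If $\nu>\sqrt m$, then $x^{(0)}=0$ already has error at most $2\nu/c$. Otherwise $\|x-x^{(0)}\|\le\rho_0$, and the bound $\|x-x^{(r)}\|\le\rho_r$ persists until $\rho_r<\nu/\eta$. In either case, after $r^*$ rounds some iterate has error at most $\rho_{r^*}+C\nu$. Applying (12) to the list of iterates gives

$$\|x-\hat x\|^2+\|v-\hat v\|^2\le C\nu^2+C\rho_{r^*}^2.$$

Taking $r^*=\mathcal O(\log(2+m/\gamma))$ proves (4). □
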